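# SENT BITS VERSUS STORED BITS IN ADAPTIVE DIFFUSION: AN EXACT LAW FOR GAUSSIAN TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the ACTC (Adapt-Compress-Then-Combine) diffusion strategy, agents remember nothing beyond what has been transmitted, and compression increases the steady-state error. Error feedback removes this loss by storing real-valued private vectors. We ask what can be achieved in between, when an agent sends $r$ bits per entry and privately stores $b$ bits per entry, both measured by average entropy. For the tracking of a slowly drifting Gaussian mean in high dimension, we prove that the best strategy behaves as if the agent's noise variance were multiplied by exactly
$$1+\frac{4^{-b}}{4^{r}-1}.$$
This holds for all integers $r\ge1$ and $b\ge0$ and, more generally, whenever $b=0$ or $2^b(2^r-2^{-r})\ge3$. The factor is attained over any strongly-connected directed network by adding a quantized buffer to ACTC. The lower bound covers arbitrary nonlinear and interactive strategies, holds in every dimension, and rests on a new sharp entropy inequality.

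***Index Terms***— Adaptation and learning, differential quantization, error feedback, memory constraints, entropy inequalities.

## 1. INTRODUCTION AND RELATED WORK

Adaptive networks learn from streaming data through local exchanges, and in practice these exchanges have a finite bit-rate. The ACTC strategy of Carpentiero, Matta and Sayed [1] adds differential randomized compression to the classical ATC diffusion strategy [2]. Their error bound is the sum of an uncompressed term and a *compression loss*. The loss is of first order in the step-size, and decays as $4^{-r}$ with the number $r$ of bits per entry. A finer bound for regression is given in [3].

ACTC has a structural feature that sets it apart. Each agent combines its own *quantized* state, so everything it carries from one iteration to the next is a function of past messages. The part of a sample that is not transmitted at once is lost. Error feedback [4] keeps that part in a private accumulator. Nassif *et al.* [5] showed that a diffusion strategy with real-valued private state has no first-order loss, even at a finite bit-rate.

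These two results concern agents with no private memory and with unlimited private memory. This suggests a question: *how much is one privately stored bit worth, compared with one transmitted bit?*

On the algorithmic side, the closest work is contractive error feedback [6], which compresses the accumulator. Its convergence bound contains the product of the two compression parameters, with unspecified constants and no converse. On the information-theoretic side, Fisher-information bounds [7] and the causal CEO problem [8] constrain communication, but not the memory of the encoders. Inference with limited memory is surveyed in [9], and the coin problem [10] shows that even approximate sums need memory. Recently, Wu, Wang and Deng [11] found the minimax rate of a single finite-state estimator of a Gaussian mean. Their lower bound follows a Gaussian-smoothed entropy along the data stream, and we use a potential of the same kind. However, bounds that hold up to constants do not settle our question, because at one bit per entry the entire loss is a constant factor.

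We offer two results. Theorem 1 shows that a suitably scaled buffer reduces the compression parameter of ACTC in an explicit way, for directed graphs and costs that are strongly convex only at the network level. Theorem 2, the main result, shows that the resulting performance is exactly optimal for Gaussian tracking, in the limit of slow drift and large dimension, and for the budgets listed in the abstract. To our knowledge, this is the first exact characterization with both budgets finite and positive.

**Notation**. $H$ and $h$ denote entropy and differential entropy, in nats. For a random vector in $\mathbb R^M$, the logarithm of its entropy power is
$$\mathsf h(\cdot)\triangleq\tfrac2M\,h(\cdot)-\ln(2\pi e),$$
and likewise for conditional entropies. Matrix inequalities refer to quadratic forms, and $\|\cdot\|_F$ is the Frobenius norm.

## 2. MODEL AND ASSUMPTIONS

A network of $N$ agents tracks a vector $w_i^\star\in\mathbb R^M$ that drifts according to
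$$w_i^\star=w_{i-1}^\star+\gamma\,\xi_i,\qquad w_0^\star=0.\tag{1}$$
Here $\xi_i$ is standard Gaussian and independent of the past. At time $i$, agent $k$ has cost $J_k(w-w_i^\star)$ and step-size $\mu_k=\mu\alpha_k$, where $\alpha_k>0$ is fixed.

**Assumption 1** (Network)**.** *The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector is $\pi$, and $p_k\triangleq\alpha_k\pi_k$.* □

**Assumption 2** (Costs)**.** *Each $J_k$ is twice differentiable with bounded Hessian. The function $J=\sum_kp_kJ_k$ is $\nu$-strongly convex, and is minimized at $0$.* □

**Assumption 3** (Gradient Noise)**.** *At its current iterate $w$, agent $k$ observes $\widehat{\nabla J}_{k,i}(w)=\nabla J_k(w-w_i^\star)-s_{k,i}$. Given the past and $w_i^\star$, the vectors $s_{k,i}$ have zero mean, are uncorrelated across agents, and have second moment at most $M\sigma_k^2+\beta^2\|w-w_i^\star\|^2$.* □

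For optimality statements we use the *Gaussian model*, in which agent $k$ observes
$$x_{k,i}=w_i^\star+\sigma_kv_{k,i},\qquad\sigma_k>0.\tag{2}$$
The $v_{k,i}$ are standard Gaussian vectors, independent of each other and of the drift. This corresponds to $J_k(w)=\|w\|^2/2$ and $\widehat{\nabla J}_{k,i}(w)=w-x_{k,i}$.

**Definition 1** (Admissible Strategies)**.** *Let $\mathcal H_i$ consist of a random seed, independent of the drift and the noise, together with the messages of all agents up to time $i$. At time $i$, agent $k$ computes a discrete message $m_{k,i}$ and a discrete private state $z_{k,i}$ as arbitrary functions of $(x_{k,i},z_{k,i-1},\mathcal H_{i-1})$, starting from a constant $z_{k,0}$. The budgets $(r_k,b_k)$ require*
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nH(m_{k,i}|\mathcal H_{i-1})\le Mr_k\ln2,\qquad
\limsup_{n\to\infty}\frac1n\sum_{i=1}^nH(z_{k,i}|\mathcal H_i)\le Mb_k\ln2.\tag{3}$$
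*The estimate $\widehat w_i$ is any function of $\mathcal H_i$ and $z_{1,i},\dots,z_{N,i}$.* □

Every agent is thus allowed to hear and remember every message for free. In particular, the states used by ACTC cost nothing, and $b_k$ counts only what is stored in addition to them. Private coins can be included in the seed. Fixed-length messages and registers are a special case of (3). The optimal tracking error is
$$\mathsf{MSD}^\star\triangleq\inf\ \liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|\widehat w_i-w_i^\star\|^2,\tag{4}$$
where the infimum runs over admissible strategies.

## 3. BUFFERED ACTC STRATEGY

Agent $k$ uses an operator $Q_k$ with parameter $\omega_k$ for transmission, and an operator $Q'_k$ with parameter $\omega_k'$ for storage (see Sec. 3.1). Let
$$\kappa_k=\frac1{1+\omega_k},\qquad\kappa_k'=\frac1{1+\omega_k'},\qquad\rho_k=\kappa_k'(1-\kappa_k).$$
Starting from $q_{k,0}=w_{k,0}=z_{k,0}=0$, and with $\zeta\in(0,1)$, the agent runs
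$$\begin{cases}
\psi_{k,i}=w_{k,i-1}-\mu_k\widehat{\nabla J}_{k,i}(w_{k,i-1})&\text{[Adapt]}\\
y_{k,i}=\psi_{k,i}-q_{k,i-1}+z_{k,i-1},\quad c_{k,i}=Q_k(y_{k,i})&\text{[Compress]}\\
z_{k,i}=\kappa'_k\,Q'_k(y_{k,i}-\kappa_kc_{k,i})&\text{[Store]}\\
q_{k,i}=q_{k,i-1}+\zeta(1-\rho_k)c_{k,i},\quad w_{k,i}=\sum_\ell a_{\ell k}q_{\ell,i}&\text{[Combine]}
\end{cases}\tag{5}$$
Only $c_{k,i}$ is transmitted, and the neighbors use it to update their copies of $q_{k,i}$. Setting $\kappa_k'=0$ removes the buffer and gives back ACTC.

The idea of compressing the buffer comes from [6]. The factors $\kappa'_k$ and $1-\rho_k$ are what make the scheme optimal. The first shrinks the stored residual to its best linear estimate, and the second restores unit gain. The parameter that governs performance turns out to be
$$\bar\omega_k\triangleq(1-\kappa'_k)\,\omega_k.\tag{6}$$

### 3.1. Compression operators

**Assumption 4** (Compression)**.** *Each operator satisfies $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le\omega\|x\|^2$, with its own parameter $\omega$. Each use of an operator draws fresh independent randomness.* □

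This is the class used in [1]. To approach optimality we use a standard random spherical code. Draw $\lceil2^{Mr}\rceil$ independent uniform unit vectors from the seed, and let $c(x)$ be the one closest to $x/\|x\|$. By symmetry, $\mathbb E\,c(x)=\varsigma\,x/\|x\|$ for a constant $\varsigma$. A cap of height $1-t$ on the unit sphere has probability $(1-t^2)^{M/2+o(M)}$ [12], so $\varsigma^2\to1-4^{-r}$ as $M\to\infty$.

Next, round $\|x\|$ without bias to one of the two adjacent points of the grid $\{\mu(1+\epsilon)^j\}_{j\in\mathbb Z}$, and call the result $\hat n$. Since $\hat n\le(1+\epsilon)\|x\|$, the operator
$$Q(x)=\frac{\hat n}{\varsigma}\,c(x)\quad\text{satisfies Assumption 4 with}\quad1+\omega=\frac{1+\epsilon}{\varsigma^2}.\tag{7}$$
No quantity is sent or buffered at infinite precision.

## 4. OPTIMAL LEARNING PERFORMANCE

**Theorem 1** (Buffered ACTC)**.** *Let Assumptions 1–4 hold. Fix $\chi\ge0$ and let $\gamma=\chi\mu\zeta$. As $\zeta\to0$ and $\mu/\zeta\to0$, every agent $k$ running* (5) *satisfies*
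$$\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w_i^\star\|^2\le\frac{\mu\zeta M}{2\nu}\Big[\sum_{\ell=1}^Np_\ell^2\sigma_\ell^2(1+\bar\omega_\ell)+\chi^2\Big]+o(\mu\zeta).\tag{8}$$
■

With the codes in (7), $\omega$ approaches $1/(4^r-1)$ and $1-\kappa'$ approaches $4^{-b}$. We therefore define
$$\delta(r,b)\triangleq\frac{4^{-b}}{4^r-1},\qquad\Lambda\triangleq\sum_{k=1}^N\frac1{\sigma_k^2\,[1+\delta(r_k,b_k)]}.\tag{9}$$

**Theorem 2** (Exact Trade-off)**.** *Consider the Gaussian model, with finite budgets $r_k>0$ and $b_k\ge0$.*

$i)$ *Over any network satisfying Assumption 1, admissible instances of* (5) *attain, at every agent, the bound*
$$\limsup_{M\to\infty}\ \limsup_{\gamma\to0}\ \frac{\mathsf{MSD}^\star}{M\gamma}\le\frac1{\sqrt\Lambda}.\tag{10}$$

$ii)$ *Suppose that, for each $k$,*
$$b_k=0\qquad\text{or}\qquad2^{b_k}\big(2^{r_k}-2^{-r_k}\big)\ge3.\tag{11}$$
*Then, for every $M\ge1$,*
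$$\liminf_{\gamma\to0}\ \frac{\mathsf{MSD}^\star}{M\gamma}\ge\frac1{\sqrt\Lambda}.\tag{12}$$
■

Condition (11) holds for all $b_k\ge0$ when $r_k\ge2$, and for all $b_k\ge1$ when $r_k\ge1$. It therefore covers all integer budgets. For any $r_k>0$, it also holds once $b_k$ is large enough.

The difficulty in (12) is that the buffer is requantized at every iteration. One would like to apply the entropy power inequality to the sum of the stored value and the new sample. But the stored value is discrete, so its entropy power is zero. The following inequality takes its place.

**Lemma 1** (Entropy Inequality for Rounding)**.** *Let $0<\theta<1$ and $0<\delta\le(1-\theta)/9$. Put $d=\delta/(1+\delta)$ and $s=1-d$. Let $W,U$ be square-integrable vectors in $\mathbb R^M$, with $U$ countably valued and $\mathbb E[W|U]=U$. Let $D=\mathbb E\|W-U\|^2/M$, and let $X$ be standard Gaussian and independent of $U$. Then*
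$$\theta\,\mathsf h(W)+(1-\theta)\,\mathsf h(W|U)-\mathsf h(U+X)\le(1-\theta)\frac{D-d}{ds}+\theta\ln\theta+(1-\theta)\ln[(1-\theta)\delta].\tag{13}$$
■

When $d\le\theta$, the two sides agree for independent Gaussian $U$ and $W-U$ with variances $(\theta-d)/(1-\theta)$ and $d$. The proofs are in Appendices A–D.

— *Exchange Rate*. Without constraints, the Kalman filter has error $M\gamma(\sum_k\sigma_k^{-2})^{-1/2}$ to first order in $\gamma$. Hence the two budgets act exactly as an inflation of $\sigma_k^2$ by $1+\delta(r_k,b_k)$. Within (11), each stored bit divides the loss by four. Moreover, for $r\ge1$,
$$1\le\frac{\delta(r,b)}{\delta(r+b,0)}=\frac{1-4^{-r-b}}{1-4^{-r}}<\frac43.\tag{14}$$
Thus all transmitted bits but one can be replaced by stored bits, at the price of a factor below $4/3$ in the loss.

— *Comparison Against ACTC and Error Feedback*. For $b_k=0$, ACTC with ideal codes is asymptotically optimal, so its $4^{-r}$ loss is the price of having no private memory. This case only needs the Shannon lower bound. At the other end, any finite $b_k$ can be increased until (11) holds, and this can only decrease $\mathsf{MSD}^\star$. Hence no fixed finite memory removes the first-order loss, and a result such as that of [5] requires private memory of unbounded precision.

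— *Scope*. The two bounds meet as $M\to\infty$, and the codes in (7) have exponential size. We do not determine the optimum in fixed dimension, nor for budgets outside (11).

## 5. ILLUSTRATIVE EXAMPLE

Consider agents with equal budgets. The table lists the optimal loss $\delta(r,b)$ given by Theorem 2. All entries satisfy (11).

| | $b=0$ | $b=1$ | $b=2$ | $b=4$ |
|---|---|---|---|---|
| $r=1$ | 1/3 | 1/12 | 1/48 | 1/768 |
| $r=2$ | 1/15 | 1/60 | 1/240 | 1/3840 |
| $r=3$ | 1/63 | 1/252 | 1/1008 | 1/16128 |

Sending one bit per entry with a two-bit buffer is better than any bufferless strategy that sends two bits. The law also applies at low rates. The pair $r=1/8$, $b=5$ satisfies (11) and gives $\delta\approx1/194$. This improves on every bufferless three-bit strategy while transmitting 24 times fewer bits.

## APPENDIX A. PROOF OF LEMMA 1

The plan is to couple the rounding error with a Gaussian vector, and to bound $h(W)$ through the posterior of $W$ given a noisy observation. The terms caused by non-Gaussian rounding are then absorbed by the slack in that bound.

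We may assume $\mathsf h(W|U)>-\infty$. Note that $\delta=d/s$. Define
$$K\triangleq\frac Dd-1+\ln d-\mathsf h(W|U).\tag{15}$$
This is $2/M$ times the average relative entropy of the law of $W-U$ given $U$ with respect to $\mathcal N(0,dI)$.

**Step 1: coupling.** Let $B\sim\mathcal N(0,dI)$, $Z\sim\mathcal N(0,sI)$ and $U$ be independent. For each value $u$ of $U$, Brenier's theorem [13] gives a monotone map $T_u$ that transports $\mathcal N(0,dI)$ to the conditional law of $W-U$, at minimal quadratic cost. We realize
$$W=U+B+\Delta,\qquad\Delta=T_U(B)-B,\qquad X=B+Z,\qquad Y=U+X.$$
Then $\mathbb E[\Delta|U]=0$. Talagrand's inequality [14] bounds the optimal cost by $2d$ times the relative entropy, so
$$\tau\triangleq\frac{\mathbb E\|\Delta\|^2}{Md}\le K.\tag{16}$$

Given $U$, expand $\Delta=\sum_{n\ge1}\Delta_n(B)$ into Hermite components. Let $P_t\Delta=\sum_nt^n\Delta_n$ be the Mehler average, that is, $P_t\Delta(b)=\mathbb E\,\Delta(tb+\sqrt{1-t^2}B')$ with $B'$ an independent copy of $B$. Define the matrix
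$$\Gamma\triangleq\sum_{n\ge1}\frac{\nabla\Delta_n}n=\int_0^1t^{-1}\nabla P_t\Delta\,dt,$$
where $\nabla$ denotes the Jacobian in $B$. Components of degree $n$ satisfy $d\,\mathbb E\,\mathrm{Tr}[\nabla\Delta_n^\top\nabla F_n]=n\,\mathbb E[\Delta_n^\top F_n]$, and distinct degrees are orthogonal. Hence, for any smooth $F(B)$ that is square-integrable along with its Jacobian,
$$\mathbb E[\Delta^\top F]=d\,\mathbb E\,\mathrm{Tr}[\Gamma^\top\nabla F],\qquad\mathbb E\|\Gamma\|_F^2\le M\tau,\qquad\Gamma\ge-I.\tag{17}$$
The last property holds because $P_tT_U$ is smooth and monotone, and $t^{-1}\nabla P_t\Delta=t^{-1}\nabla P_tT_U-I$.

**Step 2: posterior quantities.** Let $e^{-V}$ be the density of $Y$. Tweedie's formulas give $\nabla V(Y)=\mathbb E[X|Y]$ and $\nabla^2V(Y)=I-\mathrm{Cov}(X|Y)$, so both have finite moments of all orders. Applied to the decomposition $Y=(U+B)+Z$, they give
$$R\triangleq U+B-\mathbb E[U+B|Y]=s\nabla V(Y)-Z,\qquad\mathrm{Cov}(R|Y)=sI-s^2\nabla^2V(Y).$$
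Define $\Xi=\Xi(Y)$ by $\mathrm{Cov}(R|Y)=\theta s(I+\Xi)$. Then
$$\Xi\ge-I,\qquad s\nabla^2V(Y)=(1-\theta)I-\theta\,\Xi.\tag{18}$$
Introduce
$$G=-\Xi(2I+\Xi)^{-1},\qquad\Psi=\Xi^2(2I+\Xi)^{-1},\qquad\varphi=\frac\theta M\,\mathbb E\,\mathrm{Tr}\,\Psi.$$
These matrices commute. For each eigenvalue $x\ge-1$ of $\Xi$ we have $2+x\ge1$, which yields
$$-I<G\le I,\qquad G^2\le\Psi,\qquad G^2(I+\Xi)\le\Psi,\qquad\Xi=\Psi-2G.\tag{19}$$
Furthermore, $I+G$ has eigenvalues $2/(2+x)$, and
$$\frac{2(1+x)}{2+x}-1+\ln\Big(1+\frac x2\Big)\le\frac x{2+x}+\frac x2=x-\frac{x^2}{2(2+x)}.\tag{20}$$

**Step 3: bounding $\mathsf h(W)$.** Since $W$ is a function of $(U,B)$, we have $I(W;Y)\le h(Y)-h(Z)$. Therefore
$$\mathsf h(W)\le\mathsf h(W|Y)+\mathsf h(Y)-\ln s.$$
Bound $h(W|Y)$ by the cross-entropy with the Gaussian law of mean $\mathbb E[U+B|Y]$ and covariance $\theta s(I+G)^{-1}$:
$$\mathsf h(W|Y)\le\ln(\theta s)-1+\frac1M\,\mathbb E\Big[\frac{(R+\Delta)^\top(I+G)(R+\Delta)}{\theta s}-\ln\det(I+G)\Big].$$
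Expanding the quadratic form and using (20), we obtain
$$\theta\,\mathsf h(W)-\mathsf h(Y)\le\theta\ln\theta-(1-\theta)\mathsf h(Y)+\frac\theta M\,\mathbb E\,\mathrm{Tr}\,\Xi-\frac\varphi2+\mathcal C,\tag{21}$$
where
$$\mathcal C\triangleq\frac1{sM}\,\mathbb E\big[2\Delta^\top(I+G)R+\Delta^\top(I+G)\Delta\big].$$

The normalized Fisher information of $Y$ is $\mathsf J=\mathbb E\,\mathrm{Tr}\nabla^2V(Y)/M$. Stam's inequality [15] states that $\mathsf J\ge e^{-\mathsf h(Y)}$. Set $u=\mathsf h(Y)+\ln\frac{1-\theta}s$. By (18),
$$\frac\theta M\,\mathbb E\,\mathrm{Tr}\,\Xi=1-\theta-s\mathsf J\le(1-\theta)(1-e^{-u})\le(1-\theta)u.$$
Substituting into (21),
$$\theta\,\mathsf h(W)-\mathsf h(Y)\le\theta\ln\theta+(1-\theta)\ln\frac{1-\theta}s-\frac\varphi2+\mathcal C.\tag{22}$$

**Step 4: the cross terms.** The vector $Z$ is independent of $\Delta$. Apply (17) with $F=\nabla V(U+B+Z)$, for fixed $U$ and $Z$, and use (18):
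$$\mathbb E[\Delta^\top R]=(1-\theta)\,d\,\mathbb E\,\mathrm{Tr}\,\Gamma-\theta d\,\mathbb E\,\mathrm{Tr}[\Gamma\Xi].$$
Taking $F=B$ in (17) gives
$$2d\,\mathbb E\,\mathrm{Tr}\,\Gamma=2\,\mathbb E[\Delta^\top B]=M(D-d)-Md\tau.$$
Consequently,
$$\frac{\mathbb E[2\Delta^\top R+\|\Delta\|^2]}{sM}=(1-\theta)\frac{D-d}s+\theta\delta\tau-\frac{2\theta\delta}M\,\mathbb E\,\mathrm{Tr}[\Gamma\Xi].\tag{23}$$
Since $\Gamma\ge-I$ and $\Psi\ge0$, (19) implies $-\mathrm{Tr}[\Gamma\Xi]\le\mathrm{Tr}\,\Psi+2\|\Gamma\|_F\|G\|_F$. By Cauchy–Schwarz, the last term of (23) is thus at most $2\delta\varphi+4\delta\sqrt{\theta\tau\varphi}$.

Also, $\mathbb E\|GR\|^2=\theta s\,\mathbb E\,\mathrm{Tr}[G^2(I+\Xi)]\le sM\varphi$, and $G\le I$. Hence
$$\frac{\mathbb E[2\Delta^\top GR+\Delta^\top G\Delta]}{sM}\le2\sqrt{\delta\tau\varphi}+\delta\tau.$$
Collecting terms,
$$\mathcal C-\frac\varphi2-(1-\theta)\frac{D-d}s\le2\delta\tau+2\sqrt\delta\,\big(1+2\sqrt{\theta\delta}\big)\sqrt{\tau\varphi}-\Big(\frac12-2\delta\Big)\varphi.\tag{24}$$

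The hypothesis gives $\theta\delta\le1/36$ and $\frac12-2\delta\ge\frac5{18}$. Maximizing over $\varphi\ge0$, the right side of (24) is at most
$$\Big(2+\frac{16}9\cdot\frac{18}5\Big)\delta\tau=8.4\,\delta\tau\le(1-\theta)K,$$
by (16). Insert this into (22) and substitute (15). Since $1/d+1/s=1/(ds)$, the result is (13). ■

## APPENDIX B. PROOF OF THEOREM 2, PART $ii)$

Fix an admissible strategy and $\lambda\in(0,1)$. Let $\mathcal G_i$ consist of $\mathcal H_i$ and the entire trajectory $\{w_t^\star\}_{t\ge0}$.

**Step 1: conditional independence.** Fix the seed and the trajectory. The event that a given transcript occurs up to time $i$ is an intersection of $N$ events, each involving the noise of a single agent. Hence, given $\mathcal G_i$, the sequences $\{v_{k,t}\}_{t\ge1}$ are independent across $k$. Moreover, $z_{k,i}$ and $m_{k,i+1}$ are functions of $\mathcal G_i$ and of the $k$-th sequence.

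Consider one agent and drop its index. With $S_0=U_0=0$, define
$$S_i=\lambda S_{i-1}+v_i,\qquad U_i=\mathbb E[S_i|\mathcal G_i,z_i],\qquad W_i=\lambda U_{i-1}+v_i.$$
The conditional mean of $S_{i-1}$ given $(\mathcal G_{i-1},z_{i-1})$ does not change if we also condition on $v_i$ and on the other agents' messages at time $i$. These variables together determine $(\mathcal G_i,z_i)$. By the tower property,
$$U_i=\mathbb E[W_i|\mathcal G_i,z_i].$$
With $D_i=\mathbb E\|W_i-U_i\|^2/M$, it follows that
$$\mathbb E\|U_i\|^2=\lambda^2\,\mathbb E\|U_{i-1}\|^2+M(1-D_i).\tag{25}$$

**Step 2: the loss per iteration.** Let $X$ be an independent standard Gaussian vector, and set
$$a_i=\mathsf h(U_i+X|\mathcal G_i),\qquad\mathsf r_i=\tfrac2MH(m_i|\mathcal H_{i-1}),\qquad\mathsf b_i=\tfrac2MH(z_i|\mathcal H_i).$$
The sequence $a_i$ is nonnegative and bounded, because $\mathbb E\|U_i\|^2\le M/(1-\lambda^2)$.

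Write $W_i=\lambda(U_{i-1}+v_i/\lambda)$. Extra independent noise increases entropy, so $\mathsf h(W_i|\mathcal G_{i-1})\ge a_{i-1}+\ln\lambda^2$. By Step 1, conditioning on the other agents' new messages does not change this entropy. Conditioning on a discrete variable reduces an entropy by at most the entropy of that variable. Since $U_i$ is a function of $(\mathcal G_i,z_i)$, we get
$$\mathsf h(W_i|\mathcal G_i)\ge a_{i-1}+\ln\lambda^2-\mathsf r_i,\qquad\mathsf h(W_i|U_i,\mathcal G_i)\ge a_{i-1}+\ln\lambda^2-\mathsf r_i-\mathsf b_i.\tag{26}$$

Set $\theta=4^{-r}$, $\delta=\delta(r,b)$ and $d=1-s=\delta/(1+\delta)$. Then $(1-\theta)\delta=\theta4^{-b}$, and the second condition in (11) is exactly $\delta\le(1-\theta)/9$. Under that condition, apply Lemma 1 to the law of $(W_i,U_i)$ given $\mathcal G_i$, take expectations, and use (26):
$$a_{i-1}-a_i+\ln\lambda^2-\mathsf r_i-(1-\theta)\mathsf b_i\le(1-\theta)\frac{D_i-d}{ds}-r\ln4-(1-\theta)\,b\ln4.$$
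Average over $i$. The terms $a_i$ telescope, and (3) bounds the averages of $\mathsf r_i$ and $\mathsf b_i$ by $r\ln4$ and $b\ln4$ in the limit. Therefore, as $\lambda\to1$,
$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^nD_i\ge d-O(1-\lambda),\tag{27}$$
with a constant that depends only on $(r,b)$.

If instead $b=0$, then $d=\theta$. The Gaussian maximum-entropy bound and (26) give $\ln D_i\ge\ln\lambda^2-\mathsf r_i-\mathsf b_i$. By Jensen's inequality, (27) holds again.

Since $1-d=1/(1+\delta)$, relations (25) and (27) yield
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\sum_{k=1}^N\frac{\mathbb E\|U_{k,i}\|^2}{\sigma_k^2}\le M\,\frac{\Lambda+O(1-\lambda)}{1-\lambda^2}.\tag{28}$$

**Step 3: from the loss to the tracking error.** We use the argument behind the van Trees inequality [16]. Fix $n$. Let $\phi_0=0$ and $\phi_t=\lambda^{n-t}$ for $1\le t\le n$, and define
$$T_n=\frac1\gamma\sum_{t=1}^n(\phi_t-\phi_{t-1})\xi_t-\sum_{k=1}^N\frac{S_{k,n}}{\sigma_k}.$$
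This vector is jointly Gaussian with the data, and its covariance with $x_{k,t}$ is $(\phi_t-\phi_t)I=0$ for $t\le n$. It is thus independent of $\widehat w_n$. Assuming, as we may, that the error has a finite second moment,
$$\mathbb E[(w_n^\star-\widehat w_n)^\top T_n]=M\phi_n=M.$$
The error is a function of $(\mathcal G_n,z_{1,n},\dots,z_{N,n})$. We may therefore replace $T_n$ by its conditional mean $T_n'$ given these variables.

By Step 1, $T_n'$ is obtained by replacing each $S_{k,n}$ with $U_{k,n}$, and the differences $S_{k,n}-U_{k,n}$ are uncorrelated across agents. Hence
$$\mathbb E\|T_n'\|^2=\frac M{\gamma^2}\sum_{t=1}^n(\phi_t-\phi_{t-1})^2+\sum_{k=1}^N\frac{\mathbb E\|U_{k,n}\|^2}{\sigma_k^2},$$
where the first sum tends to $(1-\lambda)/(1+\lambda)$. Cauchy–Schwarz gives $\mathbb E\|\widehat w_n-w_n^\star\|^2\ge M^2/\mathbb E\|T_n'\|^2$. Averaging over time, with Jensen's inequality and (28),
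$$\mathsf{MSD}^\star\ge M\left[\frac{1-\lambda}{(1+\lambda)\gamma^2}+\frac{\Lambda+O(1-\lambda)}{1-\lambda^2}\right]^{-1}.$$
The choice $1-\lambda=\gamma\sqrt\Lambda$ proves (12). ■

## APPENDIX C. PROOF OF THEOREM 1

**Step 1: the buffer.** Drop the agent index. Let $e_i=y_i-\kappa c_i$ and
$$g_i=(1-\kappa')(c_i-y_i)+\kappa'\,[Q'(e_i)-e_i].$$
As is customary for error feedback [4], we follow the sum of the state and the buffer. Substitution in (5), using $\rho+\kappa\kappa'=\kappa'$, gives
$$(q_i+\zeta z_i)-(q_{i-1}+\zeta z_{i-1})=\zeta\,(\psi_i-q_{i-1}+g_i).\tag{29}$$
Given the past and the inputs $y_i$, the vectors $g_i$ of different agents are independent and have zero mean. Assumption 4 gives the conditional bounds
$$\mathbb E\|e_i\|^2\le(1-\kappa)\|y_i\|^2,\qquad\mathbb E\|z_i\|^2\le\rho\|y_i\|^2,\qquad\mathbb E\|g_i\|^2\le\bar\omega(1-\rho)\|y_i\|^2.\tag{30}$$
For the last bound, note that $(1-\kappa')^2\omega+\kappa'(1-\kappa')(1-\kappa)=\bar\omega(1-\rho)$.

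**Step 2: error recursions.** Stack the agents' vectors, and let $L=I-A^\top$ act on the agent index. Put $f_k=\alpha_k\nabla J_k(0)$. Since $\pi^\top f=0$, there is a vector $o$ with $Lo=-f$ and $\pi^\top o=0$. Define
$$\widetilde w_{k,i}=w_{k,i}-w_{i+1}^\star,\qquad u_{k,i}=q_{k,i}+\zeta z_{k,i}-w_{i+1}^\star-\mu o_k.$$
It suffices to bound $\mathbb E\|\widetilde w_{k,i}\|^2$, which equals $\mathbb E\|w_{k,i}-w_i^\star\|^2+M\gamma^2$. Let
$$j_{k,i}=\alpha_k[\nabla J_k(\widetilde w_{k,i-1})-\nabla J_k(0)],\qquad t_i=-Lu_{i-1}+\zeta Lz_{i-1}-\mu j_i.$$
From (5) and (29),
$$\begin{aligned}
y_{k,i}&=t_{k,i}+z_{k,i-1}+\mu_ks_{k,i},\\
u_{k,i}&=u_{k,i-1}+\zeta\,(t_{k,i}+\mu_ks_{k,i}+g_{k,i})-\gamma\xi_{i+1}.
\end{aligned}\tag{31}$$

Split $u_i$ into its Perron average $\bar u_i=\pi^\top u_i$ and the remainder $\check u_i$. On the subspace of remainders, $A^\top$ has spectral radius below one, so it is a strict contraction in some Euclidean norm $\|\cdot\|_*$. Set
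$$\mathsf C_i=\mathbb E\|\bar u_i\|^2,\quad\mathsf P_i=\mathbb E\|\check u_i\|_*^2,\quad\mathsf Y_{k,i}=\mathbb E\|y_{k,i}\|^2,\quad\mathsf S_{k,i}=\mu_k^2\,\mathbb E\|s_{k,i}\|^2,$$
with $\mathsf Y_{k,0}=0$. Let $\mathsf Y_i$ and $\mathsf S_i$ be the sums over $k$, and let $\mathsf W_i=\mathsf P_i+\zeta^2\mathsf Y_i+\mu^2$. Below, $c$ and $C$ denote positive constants independent of $\mu$, $\zeta$ and $i$.

We have $\widetilde w_{k,i}-\bar u_i=[A^\top(\check u_i-\zeta z_i+\mu o)]_k$. Together with (30) and Assumptions 2–3, this gives
$$\begin{aligned}
\mathbb E\|\widetilde w_{k,i}-\bar u_i\|^2&\le C\,\mathsf W_i,\\
\mathsf S_{k,i}&\le\mu_k^2M\sigma_k^2+C\mu^2(\mathsf C_{i-1}+\mathsf W_{i-1}),\\
\mathbb E\|t_i\|^2&\le C\big[\mathsf P_{i-1}+\zeta^2\mathsf Y_{i-1}+\mu^2(\mathsf C_{i-1}+\mathsf W_{i-1})\big].
\end{aligned}\tag{32}$$
For small $\mu\zeta$, strong convexity implies $\|\bar u-\mu\zeta\nabla J(\bar u)\|\le(1-\mu\zeta\nu)\|\bar u\|$. Separating conditional means from zero-mean terms in (31), we find, for any $\epsilon>0$,
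$$\mathsf Y_{k,i}\le(1+\epsilon)\rho_k\mathsf Y_{k,i-1}+(1+1/\epsilon)\,\mathbb E\|t_i\|^2+\mathsf S_{k,i},\tag{33}$$
$$\mathsf P_i\le(1-c\zeta)\mathsf P_{i-1}+C\zeta\big[\zeta^2\mathsf Y_{i-1}+\mu^2(\mathsf C_{i-1}+\mathsf W_{i-1})\big]+C\zeta^2(\mathsf S_i+\mathsf Y_i),\tag{34}$$
$$\mathsf C_i\le\Big[(1-\mu\zeta\nu)\sqrt{\mathsf C_{i-1}}+C\mu\zeta\sqrt{\mathsf W_{i-1}}\Big]^2+\zeta^2\sum_k\pi_k^2\big[\mathsf S_{k,i}+\bar\omega_k(1-\rho_k)\mathsf Y_{k,i}\big]+M\gamma^2.\tag{35}$$

**Step 3: stability.** Normalize by setting $\mathsf y=\mathsf Y/\mu^2$, $\mathsf p=\mathsf P/(\zeta\mu^2)$ and $\mathsf c=\mathsf C/(\mu\zeta)$, and let $\Sigma=\mathsf y+\mathsf p+\mathsf c$. Fix $\epsilon$ so that $(1+\epsilon)\rho_k<1$ for all $k$. Then (32)–(35) imply
$$\begin{aligned}
\mathsf y_i&\le(1-c)\,\mathsf y_{i-1}+C+o(1)\Sigma_{i-1},\\
\mathsf p_i&\le(1-c\zeta)\,\mathsf p_{i-1}+\zeta\,[C+C\mathsf y_i+o(1)\Sigma_{i-1}],\\
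\mathsf c_i&\le(1-\mu\zeta\nu)\,\mathsf c_{i-1}+\mu\zeta\,[C+C\mathsf y_i+o(1)\Sigma_{i-1}],
\end{aligned}$$
where the $o(1)$ terms are uniform in $i$.

Let $\mathsf m_i=\max\{\mathsf y_i,\mathsf p_i/C_1,\mathsf c_i/C_1\}$ for a large constant $C_1$. For small $\zeta$ and $\mu/\zeta$, each of the three entries is at most $\mathsf m_{i-1}-\eta(\mathsf m_{i-1}-C_2)$. Here $\eta\in(0,1)$ depends on the entry and on the step-sizes, while $C_2$ is a constant. Hence $\limsup_i\mathsf m_i\le C_2$.

**Step 4: leading term.** By Step 3 and (32), in steady state we have
$$\mathsf W_i=o(\mu\zeta),\qquad\mathbb E\|t_i\|^2=o(\mu^2),\qquad\mathsf S_{k,i}\le\mu_k^2M\sigma_k^2+o(\mu^2).$$
Since $\epsilon$ in (33) is arbitrary,
$$(1-\rho_k)\limsup_i\mathsf Y_{k,i}\le\mu_k^2M\sigma_k^2+o(\mu^2).\tag{36}$$
Taking the limit superior in (35) bounds $\limsup_i\mathsf C_i$ by the right side of (8). The first line of (32) transfers this bound to every agent. ■

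## APPENDIX D. PROOF OF THEOREM 2, PART $i)$

Fix a small $\epsilon>0$. Agent $k$ uses the operator (7) at rate $r_k-\epsilon$ for transmission. If $b_k>0$ it uses (7) at rate $b_k-\epsilon$ for storage, and otherwise it has no buffer. Then $\bar\omega_k\to\delta(r_k,b_k)$ as $M\to\infty$ and then $\epsilon\to0$.

Choose $\alpha_k$ so that $p_k=\Lambda^{-1}\sigma_k^{-2}[1+\delta(r_k,b_k)]^{-1}$. Then $\nu=\sum_kp_k=1$ and
$$\sum_kp_k^2\sigma_k^2[1+\delta(r_k,b_k)]=1/\Lambda.$$
Take $\chi=\Lambda^{-1/2}$, $\zeta=\gamma^{1/3}$ and $\mu=\gamma^{2/3}/\chi$. Letting $\gamma\to0$, then $M\to\infty$, then $\epsilon\to0$, Theorem 1 bounds the error divided by $M\gamma$ by $(1/\Lambda+\chi^2)/(2\chi)=\Lambda^{-1/2}$.

It remains to check (3). The variables $q_{k,i}$ and $w_{k,i}$ are functions of $\mathcal H_i$. Each message and each private state consists of a codeword index and a grid index $j$. The codeword index leaves at least $M\epsilon-1$ bits of the budget unused. The entropy of the integer $j$ is $O(1+\ln(1+\mathbb E|j|))$.

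For the message, $\mathbb E|j|=O(1+\mathbb E|\ln(\|y_{k,i}\|/\mu)|)$. By (36), for small $\gamma$ the positive part of this logarithm has mean $O(\ln M)$ in steady state. Its negative part has bounded mean, because, given the past and $w_i^\star$, the first entry of $y_{k,i}/\mu$ is Gaussian with variance $\alpha_k^2\sigma_k^2$.

For the buffer, (7) gives $\|\kappa_kc_{k,i}\|\le\varsigma\|y_{k,i}\|$. The input of $Q_k'$ thus has norm between $(1-\varsigma)\|y_{k,i}\|$ and $2\|y_{k,i}\|$, and the same estimate applies. The grid indices therefore cost $o(M)$ bits, and (3) holds for large $M$ and small $\gamma$. ■

## 6. REFERENCES

[1] M. Carpentiero, V. Matta, and A. H. Sayed, "Adaptive diffusion with compressed communication," in *Proc. IEEE ICASSP*, 2022. Extended version: arXiv:2112.02129.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4-5, pp. 311–801, 2014.

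[3] M. Carpentiero, V. Matta, and A. H. Sayed, "Compressed regression over adaptive networks," arXiv:2304.03638.

[4] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Proc. NIPS*, 2018.

[5] R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, and A. H. Sayed, "Differential error feedback for communication-efficient decentralized learning," arXiv:2406.18418.

[6] B. Li, S. Zheng, P. Raman, A. Shrivastava, and G. B. Giannakis, "Contractive error feedback for gradient compression," arXiv:2312.08538.

[7] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[8] V. Kostina and B. Hassibi, "The CEO problem with inter-block memory," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

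[10] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE FOCS*, 2020.

[11] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540.

[12] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, pp. 611–656, 1959.

[13] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, pp. 375–417, 1991.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[15] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, pp. 1501–1518, 1991.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
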